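\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Consistency Proof for\\ Quasi Markov Chain Monte Carlo Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Markov chain Monte Carlo (MCMC) can be run on a completely uniformly distributed (CUD) sequence in place of random numbers. Schwedes and Calderhead proved that multiple proposal MCMC then remains consistent, provided that it is regular and has a coupling region. We give a short, self-contained proof of their theorem. The error over a window of iterations is dominated, for all starting states at once, by one non-negative Riemann integrable function with small integral. Non-negativity allows the definition of a CUD sequence to be applied directly. This removes the two results on aligned blocks and the Rosenblatt-Chentsov transformation on which the earlier proof rests. The argument also gives convergence of the importance sampling estimator.
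\end{abstract}

\section{Introduction}

An MCMC algorithm turns a stream of numbers in $(0,1)$ into samples from a target distribution. The stream is usually modelled as independent and identically distributed (IID). Quasi-Monte Carlo (QMC) suggests using a more evenly spread, deterministic stream, which can be much more accurate in practice. The output is then no longer a Markov chain, so even the convergence of its averages needs a proof.

For discrete state spaces such a proof was given by Chentsov \cite{Che67}, using CUD sequences and coupling. Owen and Tribble \cite{OT05} treated Metropolis-Hastings on a finite state space by showing that few long windows of input produce a bad average; see also \cite[Theorem 2]{TO08}. Chen, Dick and Owen \cite[Theorem 2]{CDO11} reached continuous state spaces by extending Chentsov's coupling. A recent survey \cite[Section 9.2]{Owe26} refers to \cite{OT05} and \cite{CDO11} for consistency. Schwedes and Calderhead \cite{SC18} carried the argument of \cite{CDO11} over to the multiple proposal MCMC (MP-MCMC) of \cite{Tje04,Cal14}. Their main result, \cite[Theorem 5.1]{SC18}, is the consistency of its CUD driven version, MP-QMCMC.

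Much of the work in that proof concerns alignment. If an iteration consumes $s$ numbers, the algorithm reads windows that begin at multiples of $s$, whereas the CUD property concerns windows beginning at all positions. The gap is closed in two stages. A theorem on non-overlapping blocks is quoted (\cite{Che67}, see also \cite[Section 3.5]{Knu98}), and a lemma on partly overlapping blocks is deduced from it (\cite[Lemma D.1]{SC18}, after \cite[Lemma 6]{CDO11}). An auxiliary chain is then started at every iteration from an exact generator for the target. This is the Rosenblatt-Chentsov transformation, and it leads to three error terms that are estimated separately.

In this work we prove the theorem without these ingredients, see Table \ref{tab}. We only need an upper bound for a sum of non-negative terms over the aligned windows, and the sum over all windows is one. This loses a factor $s$, which is harmless because the resulting bound tends to zero as the windows grow.

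The ideas we combine have precedents. Averaging over windows and comparing with IID input is the method of \cite{OT05}, where there are only finitely many starting states to consider. Coupling regions come from \cite{Che67,CDO11}. Giving away a constant factor in block frequencies is a classical device for normal numbers \cite{PS51,Cas52}, and \cite[Section 4]{She17} uses it to pass from all blocks to aligned ones. What we add is the majorant \eqref{eq:H}, which makes these ideas work together on a continuous state space.

\begin{table}[h]
\centering
\caption{Ingredients of the two consistency proofs}\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
Ingredient & \cite{CDO11,SC18} & This work\\
\midrule
Equidistribution of non-overlapping blocks & yes & no\\
Equidistribution of partly overlapping blocks & yes & no\\
Rosenblatt-Chentsov transformation & yes & no\\
Geometric waiting time for the coupling region & yes & yes\\
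Second moment of a sum under IID input & no & yes\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:qmc} recalls CUD sequences and Section \ref{sec:mp} describes MP-MCMC. Section \ref{sec:main} states the results and explains the idea, and Section \ref{sec:disc} concludes. The complete proof of the theorem is in Appendix \ref{app:main}.

\section{Background from Quasi Monte Carlo}\label{sec:qmc}

A sequence $(v_t)_{t\ge1}\subset(0,1)$ is CUD if, for every $r\ge1$, the star discrepancy of the overlapping tuples $(v_{t+1},\dots,v_{t+r})$, $0\le t<n$, tends to zero as $n\to\infty$. The proportion of these tuples in any box therefore tends to its volume. By linearity and squeezing between step functions,
\begin{equation}\label{eq:cud}
\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}g(v_{t+1},\dots,v_{t+r})=\int_{(0,1)^r}g(w)\dd w
\end{equation}
for every Riemann integrable $g$. We use nothing else about CUD sequences.

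\section{Pseudo-random MP-MCMC}\label{sec:mp}

\subsection{Algorithm description}

Let $\pi$ be a probability density on $\Omega\subset\mathbb{R}^d$. Given the current sample $x$, an iteration draws $N$ proposals from a kernel $\kappa$. Together with $x$ they form a list $y_1,\dots,y_{N+1}$, with weights
\[
p_k=\frac{\pi(y_k)\kappa(y_k,y_{\setminus k})}{\sum_{l}\pi(y_l)\kappa(y_l,y_{\setminus l})},
\]
where $y_{\setminus k}$ is the list without $y_k$. Then $M$ samples are drawn from the list according to these weights, and the last one becomes the current sample.

The proposals consume $Nd$ numbers from $(0,1)$, and each of the $M$ draws consumes one more. With $s=Nd+M$, an iteration is thus a measurable map
$\phi=(\phi_1,\dots,\phi_M):\Omega\times(0,1)^s\to\Omega^M$,
called the innovation operator in \cite{SC18}.\footnote{If an implementation also carries over the position $I$ of the current sample in the list, take $(x,I)$ as the state, with $I$ uniform under the stationary law, and read the conditions below for this pair. The proof is unchanged.}
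A starting point $x_0$ and blocks $u^1,u^2,\dots\in(0,1)^s$ produce the run
\begin{equation}\label{eq:run}
x^0_M=x_0,\qquad (x^i_1,\dots,x^i_M)=\phi(x^{i-1}_M,u^i)\quad(i\ge1).
\end{equation}
We number the samples consecutively by $x_{(i-1)M+j}=x^i_j$.

\subsection{Stationarity}

Let $X\sim\pi$, and let $U$ be uniform on $(0,1)^s$ and independent of $X$. Stationarity of $\pi$ under IID input means that
\begin{equation}\label{eq:stat}
\phi_j(X,U)\sim\pi\qquad\text{for }j=1,\dots,M.
\end{equation}
Requiring this for $j=M$ alone is equivalent, since the $M$ draws have the same law.

\section{MP-MCMC Driven by CUD Numbers}\label{sec:main}

\subsection{Regularity conditions}

We use the two conditions of \cite[Section 5.1.2]{SC18}.

\medskip\noindent\textbf{1) Coupling}: A \emph{coupling region} is a Jordan measurable set $\C\subset(0,1)^s$ of positive volume such that $\phi(x,u)=\phi(x',u)$ for all $u\in\C$ and all $x,x'\in\Omega$.

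\medskip\noindent\textbf{2) Integrability}: The method is \emph{regular} if, for every bounded continuous $f:\Omega\to\mathbb{R}$, there is a starting point $x_*\in\Omega$ from which each $f(x^i_j)$ is a Riemann integrable function of $(u^1,\dots,u^i)$.

\medskip
In \cite{SC18}, integrability is defined for the run of the algorithm itself, and then $x_*=x_0$ will do. It is applied there, as in \cite{CDO11}, to the run started from an exact generator for $\pi$. That version also implies ours (Appendix \ref{app:reg}), so both readings are covered.

\subsection{Consistency}

\begin{theorem}[Consistency of MP-QMCMC; Theorem 5.1 of \cite{SC18}]\label{thm:main}
Suppose that $\pi$ is stationary under IID input, and that the method is regular and has a coupling region. Let $(v_t)_{t\ge1}$ be CUD and $u^i=(v_{(i-1)s+1},\dots,v_{is})$. Then, for every $x_0\in\Omega$, the run \eqref{eq:run} consistently samples $\pi$. That is,
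\[
\lim_{K\to\infty}\frac1K\sum_{k=1}^Kf(x_k)=\int_\Omega f(x)\pi(x)\dd x
\]
for every bounded continuous $f:\Omega\to\mathbb{R}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Here $d$, $N$ and $M$ are arbitrary. The statement in \cite{SC18} also assumes Harris recurrence, which we do not use. Its indexing skips an initial segment of the driving sequence, which does not affect the CUD property.

\subsection{Importance sampling}

The importance sampling version \cite[Algorithm 6]{SC18} runs the chain with $M=1$ and averages over the whole weighted list. Write $y^{(i)}_k$ and $p^{(i)}_k$ for the points and weights of iteration $i$.

\begin{corollary}[Consistency of the importance sampling estimator]\label{cor:is}
Under the conditions of Theorem \ref{thm:main} with $M=1$, every bounded continuous $f$ satisfies
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\sum_{k=1}^{N+1}p^{(i)}_kf\big(y^{(i)}_k\big)=\int_\Omega f(x)\pi(x)\dd x .
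\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:is}.
\end{proof}

\subsection{Intuition for the proof}

Consider the error accumulated over $m$ consecutive iterations. We know nothing about the state at the beginning of this window, but it matters only until the input first enters $\C$. The error is therefore at most that of the run from $x_*$, plus a multiple of the entrance time. This bound is a function of the input alone, and its integral is $O(\sqrt m)$. By \eqref{eq:cud}, its long-run average over all windows is $O(\sqrt m)$. One window in $s$ is aligned, so its average over the aligned windows is at most $s$ times larger. The long-run error per iteration is thus $O(s/\sqrt m)$ for every $m$, and hence zero.

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Contributions}

We have derived the consistency of MP-QMCMC directly from the definition of a CUD sequence. No theorem on aligned blocks and no ergodic theorem is invoked. The proof of Theorem \ref{thm:main} does not use the form of $\phi$, so with $M=1$ it also proves the single proposal result \cite[Theorem 2]{CDO11}.

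\subsection{Further research directions}

Like the earlier proof, ours does not explain the mean squared errors of order close to $n^{-2}$ observed in \cite{SC18}. It also relies on a coupling region, although only to build the majorant. Step 3 below works for any Riemann integrable majorants with integral $o(m)$, and it would be useful to construct these for samplers that do not couple.

\appendix

\section{Proof of consistency, Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
After subtracting a constant and rescaling, we may assume that $\int f\pi=0$ and $|f|\le1$. Let $c\in(0,1]$ be the volume of $\C$, and let $F(x,u)=\frac1M\sum_{j=1}^Mf(\phi_j(x,u))$. For a window $w=(w^1,\dots,w^m)\in(0,1)^{ms}$ of $m$ blocks, define
\[
S_m(x,w)=\sum_{i=1}^mF(z_{i-1},w^i),\qquad\text{where } z_0=x,\quad z_i=\phi_M(z_{i-1},w^i).
\]

\medskip\noindent\textbf{1) A majorant.}
Let $T_m(w)$ be the first index $i$ with $w^i\in\C$, or $m$ if there is none. Two runs with input $w$ have the same summands for $i>T_m(w)$. Since $|F|\le1$,
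\begin{equation}\label{eq:forget}
|S_m(x,w)-S_m(x',w)|\le2T_m(w)\qquad\text{for all }x,x'\in\Omega.
\end{equation}
In particular,
\begin{equation}\label{eq:H}
|S_m(x,w)|\le H_m(w):=|S_m(x_*,w)|+2T_m(w)\qquad\text{for all }x\in\Omega.
\end{equation}
The function $H_m$ is Riemann integrable, by regularity and the Jordan measurability of $\C$.

\medskip\noindent\textbf{2) Its integral.}
Let $W$ be uniform on $(0,1)^{ms}$. Then $\E T_m(W)=\sum_{i=0}^{m-1}(1-c)^i\le1/c$. For $X\sim\pi$ independent of $W$, \eqref{eq:stat} gives $\E S_m(X,W)=0$. Taking $x'=X$ in \eqref{eq:forget}, we obtain
\begin{equation}\label{eq:bias}
|\E S_m(x,W)|\le2/c\qquad\text{for all }x\text{ and }m.
\end{equation}
Let $F_1,\dots,F_m$ be the summands of $S_m(x_*,W)$. Given $W^1,\dots,W^i$, the term $F_i$ is fixed, and $F_{i+1}+\dots+F_m$ is the sum along a fresh IID run from $z_i$. By \eqref{eq:bias}, its conditional mean is at most $2/c$ in absolute value. Hence
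\[
\E\big[S_m(x_*,W)^2\big]=\sum_{i=1}^m\E\big[F_i^2\big]+2\sum_{i=1}^{m-1}\E\big[F_i\,(F_{i+1}+\dots+F_m)\big]\le m+\frac{4m}c\le\frac{5m}c,
\]
and the Cauchy-Schwarz inequality gives $\int H_m\le\sqrt{5m/c}+2/c$.

\medskip\noindent\textbf{3) The CUD run.}
Fix $m$. Let $a_i=F(x^{i-1}_M,u^i)$ be the average of $f$ over iteration $i$, and let $w_t=(v_{t+1},\dots,v_{t+ms})$. Then $S_m(x^i_M,w_{is})=a_{i+1}+\dots+a_{i+m}$, so that
\[
\sum_{i=0}^{n-1}S_m(x^i_M,w_{is})=\sum_{l=0}^{m-1}(a_{l+1}+\dots+a_{l+n}).
\]
The bracket with index $l$ differs from $a_1+\dots+a_n$ by at most $2l$. Using \eqref{eq:H}, and then $H_m\ge0$,
\[
m\,\bigg|\sum_{i=1}^na_i\bigg|\;\le\;m^2+\sum_{i=0}^{n-1}H_m(w_{is})\;\le\;m^2+\sum_{t=0}^{ns-1}H_m(w_t).
\]
Divide by $mn$ and apply \eqref{eq:cud} to $H_m$. This yields
\[
\limsup_{n\to\infty}\bigg|\frac1n\sum_{i=1}^na_i\bigg|\le\frac sm\int H_m\le s\bigg(\sqrt{\frac5{cm}}+\frac2{cm}\bigg).
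\]
Letting $m\to\infty$ shows that $\frac1n\sum_{i\le n}a_i\to0$. Finally, with $n=\lfloor K/M\rfloor$, we have
$|\frac1K\sum_{k\le K}f(x_k)|\le|\frac1n\sum_{i\le n}a_i|+M/K\to0$.
\end{proof}

\section{Proof for importance sampling, Corollary \ref{cor:is}}\label{app:is}

\begin{proof}
The weights sum to one, so we may normalise $f$ as before. To show that $\frac1n\sum_{i\le n}a_i\to0$, Appendix \ref{app:main} used only three properties of $F$: the bound $|F|\le1$, the identity $\E F(X,U)=0$, and the Riemann integrability of the summands of $S_m(x_*,\cdot)$.

Write $u=(u',u_s)$, where $u'$ generates the proposals and $u_s$ selects from the list. Replace $F$ by
\[
\bar F(x,u)=\int_0^1F\big(x,(u',r)\big)\dd r=\sum_{k=1}^{N+1}p_kf(y_k).
\]
The first two properties pass to $\bar F$ by integration. Each new summand is the old one integrated over its last variable. Integrating upper and lower step functions over that variable shows that the third property passes to $\bar F$ as well.
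\end{proof}

\section{Integrability for a generated starting point}\label{app:reg}

Suppose that integrability is assumed for the run started at $\psi_\pi(u^0)$, where $\psi_\pi:(0,1)^d\to\Omega$ is a generator for $\pi$. Thus, for a given bounded continuous $f$, each $f(x^i_j)$ is Riemann integrable in $(u^0,u^1,\dots,u^i)$. By Lebesgue's criterion, a bounded function on a cube is Riemann integrable exactly when its discontinuities form a null set. By Fubini's theorem, for almost every $u^0$ these countably many null sets all have null sections at $u^0$. For any such $u^0$, each $f(x^i_j)$ is bounded and almost everywhere continuous in $(u^1,\dots,u^i)$. Hence $x_*=\psi_\pi(u^0)$ satisfies condition 2).

\end{document}
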